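# The Bounded Errors-in-Variables Model with an Arbitrary Pattern of Uncertain Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares estimation when a prescribed set of entries of an $m\times n$ data matrix may be corrected, subject to a bound on the spectral norm of the correction. The difficulty of the problem is governed by the order $h$ of the largest triangular submatrix of the pattern. For rational data, a global solution can be computed to any accuracy in time $(m+n)^{O(h)}$ times a polynomial in the number of bits. The order of this exponent is optimal under the exponential time hypothesis. If $h$ is unbounded on a class of patterns closed under permuting and deleting rows and columns, the problem is strongly NP-hard on that class. A semidefinite relaxation loses at most a factor $100h$ in the bound, and its worst-case loss has order $h$ on every pattern with $m>n$. Finally, the structured singular value of a pattern equals its scaling bound for all matrices exactly when $h\le2$ in the real case and $h\le3$ in the complex case.

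**Key words.** errors-in-variables, restricted perturbations, triangular rank, NP-hardness, semidefinite relaxation, structured singular value

**AMS subject classifications.** 15A60, 65F20, 68Q17, 90C22, 90C26, 93E24

## 1. Introduction

The entries of a data matrix are seldom equally reliable. Some are measured, while others are fixed by the design of an experiment or are known to vanish. Total least squares [1] corrects all of them, by an amount over which the user has no control.

Chandrasekaran, Golub, Gu, and Sayed [2] proposed instead to minimize $\|(A+E)x-b\|$ over $x$ and over all corrections with spectral norm $\|E\|\le\eta$. This problem is not convex. Under a nondegeneracy assumption, they nevertheless solved it with one SVD and one secular equation. They also allowed whole columns of $A$ to be exact, and they named uncertain weights and multiplicative uncertainties as further directions. The degenerate case was treated in [3], and other norms in [4].

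It is natural to ask how far this tractability extends. We answer the question for arbitrary sets of exact entries. The answer depends on the *triangular rank* $h$ of the pattern. This is the length of the longest sequence of rows in which each row has an uncertain entry in a column where all earlier rows are exact. The patterns of [2] have $h=1$. We prove the following.

1. For bounded $h$ and rational data, the problem can be solved globally, to any accuracy, in polynomial time. No nondegeneracy assumption is needed. The method also covers uncertain weights and any fixed number of uncertain factors (Theorem 4.2).
2. Every pattern with more rows than columns encodes the maximum cut problem on $h$ vertices, even for nondegenerate data. Unless $\mathrm P=\mathrm{NP}$, bounded $h$ therefore characterizes the tractable classes among those closed under permuting and deleting rows and columns. Under the exponential time hypothesis, the exponent in the running time must grow linearly with $h$ (Theorem 5.2).
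3. On every pattern, a semidefinite program with random rounding does as well as the optimum if $\eta$ may be exceeded by a factor $100h$. The order of this factor is sharp for the program on each pattern with more rows than columns (Theorem 6.1).
4. Doyle's theorem on three complex blocks [5], and its counterpart for two real blocks [6], extend to all patterns with $h$ in place of the number of blocks. They hold for no other patterns (Theorem 7.1).

We first eliminate $E$, which leaves one quadratic inequality for each set of rows. Arbitrarily many of these can be active at once, even when $h$ is bounded. The main step shows that at most $h+1$ of them, held as equations, imply all the others locally. The resulting algorithm is summarized in section 4.3.

## 2. Problem statement

A *pattern* is a nonempty set $G\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$. Positions in $G$ are *uncertain*, and the others are *exact*. We write $\|\cdot\|$ for the Euclidean and spectral norms. For $\eta>0$, the admissible corrections form the set
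$$\mathcal E(\eta)=\{E\in\mathbb R^{m\times n}:\ \|E\|\le\eta,\ \ E_{ij}=0\text{ for }(i,j)\notin G\}.$$

**Problem 1.** *Given $G$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\eta>0$, determine*
$$\rho(\eta)=\inf\{\|(A+E)x-b\|:\ x\in\mathbb R^n,\ E\in\mathcal E(\eta)\},\tag{2.1}$$
*together with a pair $(x,E)$ that achieves this value to a prescribed accuracy.*

The nondegeneracy assumption of [2] is
$$\eta\|x\|<\|Ax-b\|\quad\text{for all }x.\tag{2.2}$$
Our algorithms do not use it. The hard instances of section 5 all satisfy it.

**2.1. The triangular rank.** Let $\Gamma(i)=\{j:(i,j)\in G\}$, and for a set $S$ of rows let $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. Call a sequence of rows $i_1,\dots,i_k$ *progressive* if
$$\Gamma(i_l)\not\subseteq\Gamma(\{i_1,\dots,i_{l-1}\}),\qquad l=1,\dots,k.$$
The triangular rank $h$ (see, e.g., [7]) is the greatest length of such a sequence. Equivalently, it is the largest number for which the rows and columns can be renumbered so that
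$$(k,k)\in G\quad(1\le k\le h),\qquad (k,l)\notin G\quad(1\le k<l\le h).\tag{2.3}$$

Triangular ranks add under block diagonal sums, so a pattern of $k$ full diagonal blocks has $h=k$. The $n\times n$ diagonal and lower triangular patterns have $h=n$.

Small triangular rank does not require a block structure. If each row has at most $k$ exact entries, wherever they lie, then the first row in (2.3) shows that $h\le k+1$. If the entries are exact independently with a fixed probability $q<1$, then $\Pr(h\ge k)\le(mn)^kq^{k(k-1)/2}$. Such patterns have $h=O(\log mn)$ with high probability.

**2.2. Uncertain weights and multiplicative uncertainties.** Our algorithms apply to a more general model.

**Problem 2.** *Given $G$, $\eta>0$, and affine vector functions $x(z)\in\mathbb R^n$, $w(z)\in\mathbb R^m$, and $r(z)$ of $z\in\mathbb R^d$, determine*
$$\rho(\eta)=\inf\{\|r(z)\|:\ w(z)=Ex(z)\text{ for some }E\in\mathcal E(\eta)\}.\tag{2.4}$$

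Problem 1 is the case $z=(x,w)$, $r=Ax+w-b$. To minimize
$$\|(W+E_2)((A+E_1)x_1-b)\|\quad\text{subject to}\quad\|E_1\|\le\eta_1,\ \|E_2\|\le\eta_2,$$
take $z=(x_1,w_1,w_2)$, $x_2=Ax_1+\eta_1w_1-b$, and $r=Wx_2+\eta_2w_2$. Then $x=(x_1,x_2)$, $w=(w_1,w_2)$, $E=\operatorname{diag}(E_1/\eta_1,E_2/\eta_2)$, and $\eta=1$. Here $h=2$. In the same way, a product of $k$ fully uncertain factors gives $h=k$.

## 3. An equivalent minimization problem

We begin by describing the pairs $(x,w)$ that an admissible correction can link. Write $u(S)=\sum_{i\in S}u_i$, and define
$$g_S(u,v)=v(\Gamma(S))-u(S),\qquad \mathcal K=\{(u,v)\in\mathbb R_+^m\times\mathbb R_+^n:\ g_S(u,v)\ge0\text{ for all }S\}.\tag{3.1}$$
By the max-flow min-cut theorem, a nonnegative pair $(u,v)$ lies in $\mathcal K$ if and only if there are numbers $f_{ij}\ge0$, vanishing outside $G$, with
$$\sum_jf_{ij}=u_i,\qquad\sum_if_{ij}\le v_j.\tag{3.2}$$

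Let $|x|^2$ denote the vector with entries $|x_j|^2$. Suppose $w=Ex$ with $E\in\mathcal E(\eta)$. The part of $w$ indexed by $S$ is the image, under a submatrix of $E$, of the part of $x$ indexed by $\Gamma(S)$. Hence $(|w|^2,\eta^2|x|^2)\in\mathcal K$.

Conversely, suppose this pair lies in $\mathcal K$. Take a flow (3.2) and set
$$E_{ij}=\frac{f_{ij}}{\bar w_ix_j}\quad\text{if }f_{ij}>0,\qquad E_{ij}=0\quad\text{otherwise}.\tag{3.3}$$
The denominators are nonzero, and $Ex=w$. For any vectors $p,q$, the Cauchy–Schwarz inequality gives
$$|p^*Eq|^2\le\Big(\sum_{f_{ij}>0}f_{ij}\frac{|p_i|^2}{|w_i|^2}\Big)\Big(\sum_{f_{ij}>0}f_{ij}\frac{|q_j|^2}{|x_j|^2}\Big)\le\eta^2\|p\|^2\|q\|^2.$$
This proves the following.

**Lemma 3.1.** *There is an $E\in\mathcal E(\eta)$ with $w=Ex$ if and only if $(|w|^2,\eta^2|x|^2)\in\mathcal K$. The same holds for complex vectors and corrections.*

Problem 2 thus asks for the minimum of $\|r(z)\|$ subject to the quadratic inequalities
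$$g_S(z):=g_S\big(|w(z)|^2,\eta^2|x(z)|^2\big)\ge0\quad\text{for all }S.\tag{3.4}$$

**3.1. Connections to earlier work.** Lemma 3.1 is not new. It is a finite-dimensional form of Hopenwasser's interpolation theorem [8], and we have included a proof because we need (3.2) and (3.3). For the full pattern, (3.4) is the single condition $\|w\|\le\eta\|x\|$, which leads to the cost $\|Ax-b\|-\eta\|x\|$ of [2].

Problems with a *fixed* number of quadratic constraints are tractable by the work of Barvinok [9], Grigoriev and Pasechnik [10], and Bienstock [11]. These results cover patterns with a bounded number of distinct rows. They do not directly cover even the $n\times n$ pattern whose only exact entries are on the diagonal, which has $h=2$ and gives $n+1$ inequalities.

In the other direction, robustness problems with many independent scalar uncertainties are known to be NP-hard [12, 13], and [12] already uses maximum cuts. For the diagonal pattern, Rump's results on the sign-real spectral radius [14] give a factor of order $n$ of the kind studied in section 7. The survey [15] describes numerical methods for related structured nearness problems.

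**3.2. Chains of active constraints.** We now show that a few of the constraints control all the others. The argument uses uncrossing, a standard device for submodular functions [16].

Define the closure of a set of rows by $\operatorname{cl}S=\{i:\Gamma(i)\subseteq\Gamma(S)\}$, and call $S$ *closed* if $S=\operatorname{cl}S$. Since $\Gamma(\operatorname{cl}S)=\Gamma(S)$, we have $g_{\operatorname{cl}S}\le g_S$ on nonnegative pairs. Only closed sets are therefore needed in (3.1). The smallest closed set is $S_0=\operatorname{cl}\emptyset$, the set of entirely exact rows. By a *chain* we mean a sequence of closed sets
$$S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_k.\tag{3.5}$$

Given a chain, list the rows of $S_1$, then those of $S_2$, and so on, discarding every row that adds no new column. The result is a progressive sequence, and the $S_l$ are the closures of distinct initial segments of it. Hence $k\le h$. A chain is specified by a progressive sequence with some positions marked, so there are at most $\sum_{l\le h}(2m)^l\le(2m+1)^h$ chains. They can be listed without knowing $h$.

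Fix $(u,v)\in\mathcal K$, and call $S$ *tight* if $g_S(u,v)=0$. The closure of a tight set is tight, and in particular $S_0$ is tight. Because $\Gamma(S\cap T)\subseteq\Gamma(S)\cap\Gamma(T)$, we have
$$g_{S\cup T}+g_{S\cap T}\le g_S+g_T.$$
Unions and intersections of tight sets are therefore tight.

Let (3.5) be a chain of tight sets to which no further closed tight set can be added. Let $T$ be any closed tight set. Since $\operatorname{cl}(S_k\cup T)$ is tight, we have $T\subseteq S_k$. Let $J$ be the set of indices $l\ge1$ for which $T$ meets $S_l\setminus S_{l-1}$. For $l\in J$, the closed tight set
$$\operatorname{cl}\big(S_{l-1}\cup(T\cap S_l)\big)$$
strictly contains $S_{l-1}$ and lies in $S_l$. It must equal $S_l$, so that
$$\Gamma(S_l)\setminus\Gamma(S_{l-1})\subseteq\Gamma(T)\qquad(l\in J).$$

Now let $(u',v')$ be any nonnegative pair with $g_{S_l}(u',v')=0$ for $l=0,\dots,k$. Then $u'(S_0)=0$, and
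$$u'(T)\le\sum_{l\in J}u'(S_l\setminus S_{l-1})=\sum_{l\in J}v'\big(\Gamma(S_l)\setminus\Gamma(S_{l-1})\big)\le v'(\Gamma(T)).$$
Thus $(u',v')$ satisfies the constraint of every closed set that is tight at $(u,v)$. The remaining constraints are strict at $(u,v)$ and persist nearby. We have shown the following.

**Lemma 3.2.** *A chain has at most $h+1$ members, and there are at most $(2m+1)^h$ chains. Let $\mathcal C$ be a maximal chain of sets tight at $(u,v)\in\mathcal K$. Then every nonnegative pair sufficiently close to $(u,v)$ that satisfies $g_S=0$ for all $S\in\mathcal C$ belongs to $\mathcal K$.*

## 4. Solving the minimization problem

We solve a feasibility problem and then apply bisection. Given polynomials $\phi_1,\dots,\phi_c$ of degree at most two, let
$$F=\{z\in\mathbb R^d:\ (3.4)\text{ holds and }\phi_1(z)\ge0,\dots,\phi_c(z)\ge0\}.$$

**4.1. Candidates for solutions.** For a chain $\mathcal C$ and a set $I\subseteq\{1,\dots,c\}$, define
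$$V(\mathcal C,I)=\{z:\ g_S(z)=0\text{ for }S\in\mathcal C,\ \ \phi_s(z)=0\text{ for }s\in I\}.$$

Suppose $F\ne\emptyset$. Then $V(\{S_0\},\emptyset)$ meets $F$. Among all pairs for which $V=V(\mathcal C,I)$ meets $F$, choose one with $|\mathcal C|+|I|$ as large as possible.

Consider any $z\in V\cap F$. By this choice, $\mathcal C$ is a maximal tight chain at $z$, and $\phi_s(z)>0$ for $s\notin I$. Lemma 3.2 shows that all points of $V$ near $z$ lie in $F$. Hence $V\cap F$ is open in $V$. It is also closed and nonempty, which gives the next result.

**Lemma 4.1.** *If $F$ is nonempty, it contains an entire connected component of some $V(\mathcal C,I)$. Each of these sets is defined by at most $h+c+1$ quadratic equations.*

Passing from inequalities to components of algebraic sets is a standard step [17, Chapter 13]. What Lemma 3.2 adds is that the number of equations does not depend on the dimension.

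**4.2. Computing the candidates.** We use the following case of a theorem of Grigoriev and Pasechnik [10, Theorem 1.2].

*Given $k$ polynomials of degree at most two in $d$ variables, with integer coefficients of bit length $L$, one can compute a finite subset of their common real zero set that meets every connected component. This takes $(2d)^{O(k)}$ arithmetic operations on integers of bit length $(2d)^{O(k)}L$. The points are given by real univariate representations of degree $(2d)^{O(k)}$.*

In such a representation, the coordinates are rational functions of one specified real root of an integer polynomial. Signs of quadratic polynomials at the point, and rational approximations to it, can be computed in polynomial time [17, Chapter 10]. We can therefore test each computed point for membership in $F$, using the at most $(2m+1)^h$ closed sets.

To minimize the residual, first take $c=0$. This either proves Problem 2 infeasible or gives a feasible point, and with it an upper bound on $\rho(\eta)$ of bit length $(m+n+d)^{O(h)}L^{O(1)}$. Then bisect on $t\ge0$ with $\phi_1=t^2-\|r(z)\|^2$.

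In Problem 1 the output can be made rational. Round the entries of $x$ away from zero and those of $w$ toward zero, each by at most $\delta$. This preserves (3.4) and changes the residual by at most $(\sqrt n\|A\|+\sqrt m)\delta$. A rational maximum flow and (3.3) then give a rational $E\in\mathcal E(\eta)$.

**4.3. Statement of the solution.** The preceding analysis yields our first main result.

**Theorem 4.2.** *Let $G$ have triangular rank $h$. Let the data of Problem 2 and the polynomials $\phi_1,\dots,\phi_c$ be rational, of total bit length $L$. The following procedure decides exactly whether $F$ is nonempty, and if so returns an algebraic point of $F$, in $(m+n+d)^{O(h+c)}L^{O(1)}$ bit operations.*

- *List all chains $\mathcal C$ and all sets $I\subseteq\{1,\dots,c\}$.*
- *Compute a point in every connected component of every $V(\mathcal C,I)$.*
- *Return any of these points that lies in $F$. If there is none, $F$ is empty.*

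*Consequently, for $0<\varepsilon<1$, one can detect infeasibility of Problem 2 or find a feasible $z$ with $\|r(z)\|\le\rho(\eta)+\varepsilon$ in*
$$(m+n+d)^{O(h)}\,\big(L+\log(1/\varepsilon)\big)^{O(1)}$$
*bit operations. For Problem 1 we have $d=m+n$, and the output is a rational pair $(x,E)$ with $E\in\mathcal E(\eta)$.*

The choice $\phi_1=-\|r(z)\|^2$ decides exactly whether an admissible correction makes the system consistent. This extends the degeneracy test of [2, Lemma 3.1] to patterns. By section 2.2, uncertain weights and any fixed number of fully uncertain factors are also handled in polynomial time.

## 5. Patterns of large triangular rank

We next show that the dependence on $h$ cannot be avoided. This section concerns Problem 1 with $m>n$.

**5.1. Small bounds.** For small $\eta$, Problem 1 contains a quadratic maximization. Let $b\ne0$ be an integer vector, let $C$ be a rational symmetric matrix with $0\preceq C\preceq I$, and put
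$$\Phi=\max\{y^TCy:\ y=E^Tb,\ E\in\mathcal E(1)\}.\tag{5.1}$$

Fix a rational $0<\eta\le1/10$, and set $C'=(1-\eta)C+\eta I$. Since $m>n$, a Cholesky factorization and a Householder reflection give a real $m\times n$ matrix $A_0$ with
$$A_0^TA_0=(C')^{-1},\qquad A_0^Tb=0.$$
Its singular values lie in $[1,\eta^{-1/2}]$. Approximate each entry, to within $\eta/(mn)$, by a multiple of $\eta/(mn)$. Then multiply on the left by $I-bb^T/\|b\|^2$. In polynomial time this produces a rational $A$ with $A^Tb=0$ and $\|A-A_0\|\le\eta$. Assumption (2.2) holds, because
$$\|Ax-b\|^2\ge(1-\eta)^2\|x\|^2+\|b\|^2.$$

For $E\in\mathcal E(\eta)$, let $\hat A=A+E$. Then $\|(\hat A-A_0)x\|\le2\eta\|A_0x\|$ for all $x$, so
$$(1+2\eta)^{-2}C'\preceq(\hat A^T\hat A)^{-1}\preceq(1-2\eta)^{-2}C'.$$
It follows that $\|(\hat A^T\hat A)^{-1}-C\|\le8\eta$. Since $\hat A^Tb=E^Tb$, we also have
$$\min_x\|\hat Ax-b\|^2=\|b\|^2-(E^Tb)^T(\hat A^T\hat A)^{-1}(E^Tb).$$
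Minimizing over $E$ gives
$$\left|\frac{\|b\|^2-\rho(\eta)^2}{\eta^2}-\Phi\right|\le8\eta\|b\|^2.$$
Finally, $\rho(\eta)\le\|b\|$ and $\|b\|\ge1$, so an error of $\eta^3$ in $\rho(\eta)$ changes its square by at most $3\eta^3\|b\|^2$.

**Lemma 5.1.** *The data $(A,b,\eta)$ constructed above satisfy (2.2). An approximation of $\rho(\eta)$ to within $\eta^3$ determines $\Phi$ to within $11\eta\|b\|^2$.*

**5.2. Maximum cuts.** Number the rows and columns as in (2.3), and take $b=e_1+\cdots+e_h$. Nothing is assumed about the rest of the pattern.

Let $y\in\mathbb R^h$ consist of the first $h$ entries of $E^Tb$, where $E\in\mathcal E(1)$. Diagonal corrections give every $y\in\{\pm1\}^h$. For a general $E$, the entries $y_l,\dots,y_h$ involve only rows $l,\dots,h$. Therefore
$$s_l:=\sum_{k=l}^h(1-y_k^2)\ge0.$$
Put $s_{h+1}=0$ and $s=\sum_ls_l=\sum_kk(1-y_k^2)$. If $\sigma\in\{\pm1\}^h$ is a sign vector of $y$, then
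$$|y_k-\sigma_k|\le|1-y_k^2|\le s_k+s_{k+1},$$
and hence $\|y-\sigma\|\le2s$.

Let $\Lambda$ be the Laplacian of a simple graph on $h$ vertices. Since $\|\Lambda\|\le h$ and $\|y+\sigma\|\le2\sqrt h$,
$$y^T\Lambda y-\sigma^T\Lambda\sigma=(y-\sigma)^T\Lambda(y+\sigma)\le4h^2s.$$
With $C_0=\Lambda+4h^2\operatorname{diag}(1,2,\dots,h)$, this reads
$$y^TC_0y\le\sigma^T\Lambda\sigma+2h^3(h+1),$$
and equality holds at $y=\sigma$. Take $C$ to be $C_0/(5h^3)$, padded with zeros. Then $0\preceq C\preceq I$, and
$$\Phi=\frac{4\,\mathrm{maxcut}+2h^3(h+1)}{5h^3}.\tag{5.2}$$

For $\eta=1/(30h^4)$, the error in Lemma 5.1 is less than $2/(5h^3)$. It therefore determines the size of a maximum cut. All numerators and denominators in the data are polynomially bounded in $m$.

Call a class of patterns *hereditary* if it is closed under permuting and deleting rows and columns, whenever the result is nonempty. Suppose $h$ is unbounded on such a class. Color each pair $l<k$ in (2.3) according to whether $(k,l)\in G$. By Ramsey's theorem, the class contains all square diagonal patterns or all full lower triangular patterns. Deleting the last column of the one of order $h+1$ gives a pattern to which the reduction applies.

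**5.3. The exponent.** To bound the exponent from below, we encode cliques of size $k$ with $h=O(k)$. Let $H$ be the adjacency matrix of a graph on $\{1,\dots,N\}$, and let $2\le k\le N$. Let $z$ consist of scalars $s,t_1,\dots,t_k$ and vectors $\zeta^1,\dots,\zeta^k\in\mathbb R^N$. Consider the $3k+1$ quadratic forms
$$\|\zeta^p\|^2-s^2,\qquad\sum_aa(\zeta_a^p)^2-st_p,\qquad\sum_aa^2(\zeta_a^p)^2-t_p^2\qquad(1\le p\le k),\tag{5.3}$$
$$\sum_{p\ne q}(\zeta^p)^TH\zeta^q-k(k-1)s^2.\tag{5.4}$$
A clique $\{a_1,\dots,a_k\}$ gives the common zero $s=1$, $t_p=a_p$, $\zeta^p=e_{a_p}$.

Conversely, suppose that all the forms are at most $\gamma=10^{-4}N^{-11}$ in modulus at a unit vector $z$. We claim that there is a clique. From (5.3) we get $1\le2N^3(s^2+\gamma)$, so $s^2\ge1/(4N^3)$. Rescale to $s=1$. The forms are then at most $\gamma'=4N^3\gamma$ in modulus, and $|t_p|\le2N$. Combining the three forms in (5.3) gives
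$$\sum_a(a-t_p)^2(\zeta_a^p)^2\le(1+|t_p|)^2\gamma'\le9N^2\gamma'.$$

Let $a_p$ be a vertex nearest to $t_p$. Every other vertex is at distance at least $1/2$ from $t_p$. The squares of the other entries of $\zeta^p$ thus sum to at most $36N^2\gamma'$, and $\zeta^p$ is within $9N\sqrt{\gamma'}$ of $\pm e_{a_p}$. Replacing each $\zeta^p$ by that vector changes (5.4) by at most $27N^4\sqrt{\gamma'}<1$. If the $a_p$ were not $k$ distinct, pairwise adjacent vertices, the new value would be at most $-2$. This proves the claim.

We now turn the forms into an instance of (5.1). Put $h=3k+2$ and $Q_1=0$. Let $Q_2,\dots,Q_h$ be the symmetric integer matrices of twice the forms (5.3)–(5.4). Choose a positive integer $\beta=N^{O(1)}$ such that every $\beta^2I+Q_l$ is diagonally dominant with positive diagonal. Then
$$\beta^2I+Q_l=B_l^TB_l,$$
where $B_l$ has $N^{O(1)}$ rows, each of the form $e_i^T$ or $(e_i\pm e_j)^T$. Stack the $B_l$ into a matrix $B$ with $n$ rows, and let $C$ be the orthogonal projector onto its range.

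Take $m=n+1$ and $b=\beta(e_1+\cdots+e_h)$. For $l\le h$, let row $l$ of the pattern be uncertain exactly in the columns that index the rows of $B_l$. Let the other rows be exact. This pattern has triangular rank $h$. The vector $y$ in (5.1) ranges over all block vectors with $\|y_l\|\le\beta$.

If there is a clique, take $y=Bz$ with $z$ a unit common zero. This gives $\Phi=h\beta^2$.

Conversely, suppose $\Phi\ge h\beta^2-\theta^2$, where $\theta=\gamma/(32\beta)$. For a maximizer $y$, write $Cy=Bz$. Then $\|y-Bz\|\le\theta$ and $\|y_l\|\ge\beta-\theta$, so each $\|B_lz\|$ is within $2\theta$ of $\beta$. Hence $\|z\|\ge1/2$, and
$$|z^TQ_lz|=\big|\|B_lz\|^2-\|B_1z\|^2\big|\le8\beta\theta\le\gamma\|z\|^2.$$
By the claim there is a clique. The gap $\theta^2$ is $N^{-O(1)}$, so Lemma 5.1 detects it with $\eta=N^{-O(1)}$.

The exponential time hypothesis (ETH) asserts that 3-SAT has no subexponential algorithm. It implies that cliques of size $k$ cannot be detected in time $f(k)N^{o(k)}$ for any computable $f$ [18].

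**5.4. Statement of the classification.** Together with Theorem 4.2, these reductions prove the following.

**Theorem 5.2.** *Consider Problem 1 with rational data of bit length $L$ and absolute accuracy $\varepsilon$.*

1. *On any pattern with $m>n$, numbered as in (2.3), the maximum cut problem on $h$ vertices reduces in polynomial time to Problem 1 with $\varepsilon=(30h^4)^{-3}$.*
2. *If $h$ is bounded on a hereditary class of patterns, the problem is solvable on that class in time polynomial in $L$ and $\log(1/\varepsilon)$. If $h$ is unbounded, it is strongly NP-hard on that class, even with $1/\varepsilon$ polynomially bounded.*
3. *Under ETH, no algorithm solves the problem for all patterns in time $f(h)(L/\varepsilon)^{o(h)}$ with $f$ computable.*

*All the lower bounds hold for data that satisfy (2.2).*

## 6. A convex approximation

For large $h$, one would like a cheaper method that relaxes the bound $\eta$. Allow $z$ in Problem 2 to be a random vector with finite second moments, and define
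$$\rho_c(\eta)^2=\inf\big\{\mathbb E\|r(z)\|^2:\ \big(\mathbb E|w(z)|^2,\ \eta^2\,\mathbb E|x(z)|^2\big)\in\mathcal K\big\}.\tag{6.1}$$
By (3.2), this is a semidefinite program whose variables are the flow and the second-moment matrix of $(1,z)$. Constant vectors are allowed, so $\rho_c(\eta)\le\rho(\eta)$.

**6.1. Rounding.** Given a feasible point of (6.1), draw a Gaussian vector $z$ with the same first and second moments. With $x=x(z)$ and $w=w(z)$, set
$$E_{ij}=\frac{w_ix_j}{\sum_{l\in\Gamma(i)}x_l^2}\qquad\text{for }(i,j)\in G,\tag{6.2}$$
where $0/0=0$, and set the other entries to zero. Gaussian rounding is standard, and its usual analysis gives a loss that depends on the number of constraints [19]. We shall bound the loss in terms of $h$ alone.

Write $u_i=\mathbb Ew_i^2$, $v_j=\mathbb Ex_j^2$, and $V_i=v(\Gamma(i))$. Columns with $v_j=0$ and rows with $V_i=0$ correspond to entries of $x$ and $w$ that vanish almost surely, and we discard them. Almost surely the remaining denominators in (6.2) are positive, and $Ex=w$.

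*A weighted count.* Let $c_j=\max\{1/V_i:j\in\Gamma(i)\}$, with $c_j=0$ if there is no such row. Order the rows by increasing $V_i$, and charge each column to the first row that contains it. A column charged to row $i$ has $c_j=1/V_i$, so the columns charged to one row contribute at most $1$ to $\sum_jc_jv_j$. The rows that receive a charge form a progressive sequence. Using a flow $f$ for $(u,\eta^2v)$, we obtain
$$\sum_jc_jv_j\le h,\qquad\sum_i\frac{u_i}{V_i}\le\sum_{i,j}c_jf_{ij}\le\eta^2h.\tag{6.3}$$

*A Gaussian estimate.* Let $X,Y$ be jointly Gaussian, not necessarily centered, with $\mathbb EX^2=\mathbb EY^2=1$. We claim that, for measurable $\psi\ge0$,
$$\mathbb E\big[Y^2\psi(X)\mathbf 1_{|X|\le1/2}\big]\le2\int\psi.\tag{6.4}$$
Write $X=a+\sigma\xi$, where $\xi$ is standard normal, $\sigma\ge0$, and $a^2+\sigma^2=1$. The case $\sigma=0$ is trivial. Otherwise write $Y=a_0+a_1\xi+Y'$, with $Y'$ centered and independent of $\xi$. Since $a_0^2+a_1^2+\mathbb EY'^2=1$, we have $\mathbb E[Y^2\mid\xi]\le1+\xi^2$.

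It thus suffices to show that $(1+\xi^2)\varphi(\xi)/\sigma\le2$ when $|X|\le1/2$, where $\varphi$ is the standard normal density. For $\sigma\ge1/2$, this follows from $(1+\xi^2)\varphi(\xi)<1/2$. For $\sigma<1/2$, we have $\sigma|\xi|=|X-a|>0.36$, and it follows from $|\xi|(1+\xi^2)\varphi(\xi)<0.71$.

*The size of the correction.* Put $X_j=x_j/\sqrt{v_j}$ and $t=1/(64h)$. By (6.4) with $Y=1$, we have $\Pr(|X_j|\le t)\le4t$. By (6.3) and Markov's inequality, the event
$$\sum_jc_jv_j\mathbf 1_{|X_j|\le t}\le\tfrac12$$
fails with probability at most $1/8$. On this event, all rows simultaneously satisfy
$$Z_i:=\sum_{j\in\Gamma(i)}\frac{v_j}{V_i}X_j^2\ge\tau^2,\qquad\tau=t/\sqrt2.$$
Then $1/Z_i\le2/(Z_i+\tau^2)$, and Jensen's inequality gives
$$\|E\|^2\le\|E\|_F^2=\sum_i\frac{w_i^2}{V_iZ_i}\le T:=2\sum_i\sum_{j\in\Gamma(i)}\frac{v_j}{V_i^2}\,\frac{w_i^2}{X_j^2+\tau^2}.$$
By (6.4),
$$\mathbb E\frac{w_i^2}{X_j^2+\tau^2}\le u_i\Big(\frac{2\pi}{\tau}+4\Big)\le573\,h\,u_i.$$
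Hence $\mathbb ET\le1146h^2\eta^2$ by (6.3), and $\Pr(T>10^4h^2\eta^2)<1/8$. We conclude that
$$\Pr\big(\|E\|\le100h\eta\big)\ge3/4.\tag{6.5}$$

*The residual.* A continuous convex function of a Gaussian vector is at most its mean with probability at least $1/2$ [20]. We apply this to $\|r(z)\|^2$. That event and the one in (6.5) occur together with probability at least $1/4$.

**6.2. Sharpness on every pattern.** Let $m>n$ and $h\ge2$, and number the pattern as in (2.3). We construct data on which a factor of order $h$ is lost.

Given $x\in\mathbb R^n$ and a scalar $p_0$, define $p_k=2x_k-p_{k-1}$ for $1\le k\le h$. Define $A_0$ and $b_0$ by
$$(A_0x-p_0b_0)_k=\begin{cases}p_{k-1}-x_k,&k\le h,\\ x_k,&h<k\le n,\\ p_0+p_h,&k=n+1,\\ 0,&k>n+1.\end{cases}$$

Let $\Delta$ have leading diagonal entries $\delta_1,\dots,\delta_h\in(-1,1)$ and zeros elsewhere. If $(A_0+\Delta)x=p_0b_0$, then
$$p_k=\frac{1+\delta_k}{1-\delta_k}\,p_{k-1}\quad(1\le k\le h),\qquad p_h=-p_0.\tag{6.6}$$
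The factors are positive, so $p_0=0$ and then $x=0$. Thus $[A_0+\Delta,\ b_0]$ has full column rank.

A random vector can get around this sign obstruction. With $\xi$ standard normal, take
$$p_k=\cos\frac{k\pi}h+\xi\sin\frac{k\pi}h,\qquad x_k=\frac{p_k+p_{k-1}}2,\qquad w_k=\frac{p_k-p_{k-1}}2\tag{6.7}$$
for $k\le h$, and let the other entries of $x$ and $w$ be zero. Then $A_0x+w=b_0$. Moreover, $\mathbb Ew_k^2=\eta^2\,\mathbb Ex_k^2$ for $k\le h$, where $\eta=\tan(\pi/2h)$.

It remains to suppress the other uncertain entries. Define scaling matrices of orders $m$ and $n$ by
$$T_r=\operatorname{diag}(R,\dots,R^h,R^{h+1},\dots,R^{h+1}),\qquad T_c=\operatorname{diag}(R,\dots,R^h,1,\dots,1).$$
Set $A=T_rA_0T_c^{-1}$ and $b=T_rb_0$. The pair $(T_cx,T_rw)$ is feasible in (6.1), with a diagonal flow, so $\rho_c(\eta)=0$.

Fix $0<\eta'<1$. By (2.3), as $R\to\infty$, every entry of $T_r^{-1}ET_c$ other than its first $h$ diagonal entries tends to zero, uniformly for $E\in\mathcal E(\eta')$. Those diagonal entries equal $E_{kk}$. By (6.6) and compactness, for large $R$ the matrix $[A+E,\ b]$ has full column rank for every $E\in\mathcal E(\eta')$. Its least singular value is then bounded away from zero on this compact set, so $\rho(\eta')>0$.

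We summarize both directions.

**Theorem 6.1.** *For every instance of Problem 2 on a pattern of triangular rank $h$,*
$$\rho(100h\eta)\le\rho_c(\eta)\le\rho(\eta).$$
*From any feasible point of (6.1), one Gaussian sample and formula (6.2) give, with probability at least $1/4$, a correction in $\mathcal E(100h\eta)$ and a squared residual no larger than the objective value of that point.*

*Conversely, on every pattern with $m>n$ and $h\ge2$, and for every $0<\kappa<\cot(\pi/2h)$, there is an instance of Problem 1, not required to satisfy (2.2), with $\rho_c(\eta)=0<\rho(\kappa\eta)$.*

## 7. The structured singular value

Assumption (2.2) includes the condition $\eta<\sigma_{\min}(A)$ [2, Lemma 3.1], which says that no correction lowers the rank of $A$. For a nonsingular square $A$ and a pattern $G$, the corresponding condition is $\eta\,\mu(A^{-1})<1$. Here, for an $n\times m$ matrix $M$,
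$$\mu(M)=1/\min\{\|E\|:\ E\text{ vanishes outside }G,\ \det(I-EM)=0\},$$
with $\mu(M)=0$ if there is no such $E$. We take $M$ and $E$ both real or both complex. The *scaling bound* is
$$\nu(M)=\inf\big\{\|D_\beta^{1/2}MD_\alpha^{-1/2}\|:\ \alpha>0,\ \beta>0,\ \alpha_i\le\beta_j\text{ for }(i,j)\in G\big\},$$
where $D_\alpha=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ and $D_\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$. For full diagonal blocks this is the usual bound of [5, 6].

**7.1. Comparing the two quantities.** Define the compact convex set
$$\mathcal Z(\eta)=\{Z\succeq0:\ \operatorname{tr}Z=1,\ (\operatorname{diag}Z,\ \eta^2\operatorname{diag}MZM^*)\in\mathcal K\},$$
and regard each $g_S$ as a linear function of $Z$. By Lemma 3.1, $\mu\ge1/\eta$ if and only if $\mathcal Z(\eta)$ contains a matrix of rank one. We claim that
$$\nu\ge1/\eta\iff\mathcal Z(\eta)\ne\emptyset.\tag{7.1}$$

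If $Z\in\mathcal Z(\eta)$, a flow (3.2) gives $\operatorname{tr}(D_\alpha Z)\le\eta^2\operatorname{tr}(D_\beta MZM^*)$ for all admissible scalings. Hence $\nu\ge1/\eta$.

If $\mathcal Z(\eta)$ is empty, the minimax theorem gives weights $\theta_S\ge0$ with $\sum_S\theta_Sg_S(Z)<0$ for all $Z\succeq0$ of trace one. Put $\alpha_i=\sum_{S\ni i}\theta_S$ and $\beta_j=\sum_{\Gamma(S)\ni j}\theta_S$. Then $\alpha_i\le\beta_j$ on $G$, and $\eta^2M^*D_\beta M\prec D_\alpha$. In particular $\alpha>0$, and we may increase $\beta$ slightly to make it positive. Hence $\nu<1/\eta$, which proves (7.1).

It follows that $\mu\le\nu$. In the real case with $\nu>0$, let $w$ be a centered Gaussian vector with covariance in $\mathcal Z(1/\nu)$, and let $x=Mw$. Since $w\ne0$ almost surely, (6.5) gives $\nu\le100h\mu$.

**7.2. Patterns with equality.** Suppose $\nu>0$, and put $\eta=1/\nu$. Let $Z$ be an extreme point of $\mathcal Z(\eta)$, of rank $s$. Let $\mathcal H$ be the real vector space of symmetric, or Hermitian, matrices whose range lies in that of $Z$. Its dimension is $s(s+1)/2$ in the real case and $s^2$ in the complex case. All matrices in $\mathcal H$ near $Z$ are positive semidefinite.

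Take a maximal tight chain $S_0\subsetneq\cdots\subsetneq S_k$ at $Z$. Since $Z_{ii}=0$ for $i\in S_0$, the function $g_{S_0}$ vanishes on $\mathcal H$. Consider the linear map
$$\mathcal T_\eta:\mathcal H\to\mathbb R^{k+1},\qquad X\mapsto\big(\operatorname{tr}X,\ g_{S_1}(X),\dots,g_{S_k}(X)\big).$$

This map is injective. Otherwise, for a nonzero $X$ in its kernel, Lemma 3.2 would put $Z\pm\epsilon X$ in $\mathcal Z(\eta)$ for small $\epsilon$.

It is not surjective. Otherwise it would be invertible, and for $\eta'$ slightly below $\eta$ the matrix $\mathcal T_{\eta'}^{-1}(1,0,\dots,0)$ would be close to $Z$. By Lemma 3.2 it would lie in $\mathcal Z(\eta')$, contrary to (7.1).

Therefore $\dim\mathcal H\le k\le h$. This forces $s=1$, and hence $\mu=\nu$, when $h\le2$ in the real case or $h\le3$ in the complex case.

**7.3. Patterns with a gap.** Let $M_0$ be a square matrix of order $k\le h$. Write $\mu_0$ and $\nu_0$ for its two values with respect to the diagonal pattern. Number $G$ as in (2.3), put $T=\operatorname{diag}(R,\dots,R^k)$, and let $M$ be $TM_0T^{-1}$ padded with zeros.

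If $Z_0$ lies in the set $\mathcal Z(\eta)$ of $M_0$, then $TZ_0T$, padded and normalized, lies in that of $M$. Hence $\nu(M)\ge\nu_0$. If $E'$ is the leading $k\times k$ block of $E$, then
$$\det(I-EM)=\det(I-T^{-1}E'TM_0).$$
As $R\to\infty$, the matrix $T^{-1}E'T$ tends to the diagonal part of $E'$, uniformly on bounded sets. By compactness, $\limsup_{R\to\infty}\mu(M)\le\mu_0$. Any gap for the diagonal pattern of order $k$ thus carries over to $G$.

In the real case with $h\ge2$, take $k=h$ and $(M_0)_{ij}=\operatorname{sign}(i-j)$, a matrix also used by Rump [14]. Given $w$, put $p_0=-\sum_lw_l$ and $p_l=p_{l-1}+2w_l$. Then $p_h=-p_0$ and $(M_0w)_l=(p_l+p_{l-1})/2$. Hence (6.6) gives $\mu_0\le1$, and (6.7) gives $\nu_0\ge\cot(\pi/2h)$. This exceeds $1$ for $h\ge3$.

In the complex case, an example of Morton and Doyle, presented in [6], is a $4\times4$ matrix with $\mu_0<\nu_0$.

Finally, section 4 uses only that $|x_j|^2$ and $|w_i|^2$ are nonnegative quadratic polynomials in real variables. It applies over either field with $x=Mw$ and $\phi_1=\|w\|^2-1$. We have proved the following.

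**Theorem 7.1.** *Let $G$ be any pattern, with triangular rank $h$.*

1. *The equality $\mu(M)=\nu(M)$ holds for all $M$ if and only if $h\le2$ in the real case, and if and only if $h\le3$ in the complex case.*
2. *In the real case, the least $\kappa$ such that $\nu(M)\le\kappa\mu(M)$ for all $M$ satisfies $\cot(\pi/2h)\le\kappa\le100h$.*
3. *In both cases, for rational data of bit length $L$, the inequality $\mu(M)\ge1/\eta$ can be decided exactly in $(m+n)^{O(h)}L^{O(1)}$ bit operations.*

## 8. Conclusion

The problem solved in [2] is the first level of a hierarchy indexed by the triangular rank of the uncertain entries. Each level is solvable in polynomial time, and every hereditary class that is not confined to finitely many levels is NP-hard. The same number determines, up to a constant factor, the worst-case loss of the real semidefinite relaxation on tall patterns. It also decides when the scaling bound for the structured singular value is always exact.

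The algorithm of Theorem 4.2 uses symbolic computation, and we make no claim about its practical speed. A stable floating-point method for $h=2$ would already be useful, since that case includes uncertain weights. We have not tried to optimize the constant $100$, and we have not determined how the complex ratio $\nu/\mu$ grows with $h$.
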